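# A Short Proof That Line Search in Submodular Polyhedra Is Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nagano proved that line search in a submodular polyhedron, from a feasible point and in an arbitrary direction, takes strongly polynomial time when the function is given by a value oracle. We give a short proof of this theorem by showing that the unmodified Newton method stops after at most $n^4+1$ submodular function minimizations, where $n$ is the size of the ground set. The argument rests on the monotonicity of the iterates and a count of ordered pairs. It needs no parametric search, no acceleration and no estimate of geometric convergence. A few further lines lower the count to $\mathrm{O}(n^2\log n)$. A quadratic bound is already known, so the contribution is the simplicity of the proof.

## 1 Introduction

Throughout, $V$ is a set of $n\ge 1$ elements, and $x(X)$ stands for $\sum_{u\in X}x(u)$ when $x\in\mathbf{R}^V$ and $X\subseteq V$. A function $f:2^V\to\mathbf{R}$ is *submodular* if

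$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq V). \tag{1}$$

When $f(\emptyset)=0$, its *submodular polyhedron* is

$$\mathbf{P}(f)=\{x\in\mathbf{R}^V \mid x(X)\le f(X)\ \text{ for all } X\subseteq V\}.$$

Our subject is the following problem.

> **Problem Line Search in Submodular Polyhedra (LSSP)**
>
> *Instance:* A value oracle for a submodular function $f$ with $f(\emptyset)=0$, a point $x_0\in\mathbf{P}(f)$, and a direction $a\in\mathbf{R}^V$.
>
> *Task:* Compute $t^*=\max\{t\in\mathbf{R}\mid x_0+ta\in\mathbf{P}(f)\}$.

If $a$ has no positive component, every $t\ge0$ is feasible and there is no maximum. This case is recognized by inspection, and we exclude it. After replacing $f$ by $f-x_0$, we may also suppose that $x_0=\mathbf{0}$ and $f\ge0$. Line search in a base polyhedron is the special case in which $x_0(V)=f(V)$ and $a(V)=0$.

For $a\ge\mathbf{0}$, the Newton method needs only $\mathrm{O}(n)$ iterations (see Fujishige [3, §7.2]). Directions of mixed sign are harder. Nagano [9] was the first to solve the general problem in strongly polynomial time. He ran a fully combinatorial algorithm for submodular function minimization inside Megiddo's parametric search [8], and he left open whether the Newton method is itself strongly polynomial.

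Goemans, Gupta and Jaillet [4] settled that question with a bound of $n^2+\mathrm{O}(n\log^2 n)$ iterations. They divide the iterations into two classes by means of an inequality of Radzik [10]. One class is bounded by a lemma on geometrically decreasing subset sums. The other is bounded through chains of ring families and the growth of a submodular function along such chains.

The simplest earlier proof known to us is due to Dadush, Koh, Natura and Végh [1]. They add a look-ahead step to the method and show, by a case analysis, that a Bregman divergence is halved every two iterations. The ring family results of [4] then give a bound of $2n^2+2n+4$ iterations. For integer data, Gupta and Zhu [6] have recently obtained a weakly polynomial algorithm that makes only $\mathrm{O}(1)$ exact minimizations.

In this paper we prove Nagano's theorem without modifying the Newton method, classifying its iterations, or showing that anything decreases geometrically. At a given iteration, shift the function being minimized so that its minimum is zero, and take the size of the shift as the unit. Then every set found later has value less than $1$, while the set found $m$ iterations earlier has value at least $m$. These two facts and submodularity bound the number of iterations.

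Part of this is borrowed. Lemma 2.1 is essentially the inequality by which Devanur, Dughmi, Schwartz, Sharma and Singh [2, proof of Theorem 1.1] compare a submodular function with a directed cut function. A similar bound is applied to Newton iterates in [4], and our count of pairs is a direct form of the count of ring families there. The new point is that the linear estimate in Lemma 4.1(b) holds across all iterations, follows from monotonicity alone, and suffices.

The only result used without proof is the strong polynomiality of submodular function minimization, on which the earlier proofs also rely. Some such result is needed: if $a$ is the unit vector of $u$, then $t^*=\min\{f(X)\mid u\in X\}$.

Section 2 contains the lemma on submodular functions. Section 3 recalls the Newton method and proves its monotonicity. Section 4 bounds the number of iterations.

## 2 Preliminaries

An algorithm is *strongly polynomial* if it makes a number of oracle calls, arithmetic operations and comparisons that is bounded by a polynomial in $n$. Such algorithms are known for finding a minimizer of a submodular function given by a value oracle [5, 7, 11], and those of [7, 11] are combinatorial. Let Algorithm SFM be any one of them. It may return any minimizer.

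Take an extra element $o\notin V$ and put $W=V\cup\{o\}$. For $X\subseteq V$, the set of pairs *separated* by $X$ is

$$\delta(X)=\{(u,v)\mid u\in X,\ v\in W\setminus X\}.$$

The element $o$ ensures that $\delta(X)\ne\emptyset$ for every nonempty $X$, including $X=V$. Each $\delta(X)$ lies in the set of pairs $(u,v)\in V\times W$ with $u\neq v$, which has exactly $n^2$ members.

**Lemma 2.1** *Let $g:2^V\to\mathbf{R}$ be nonnegative and submodular, let $\mathcal{Y}\subseteq 2^V$, and let $X\subseteq V$ be nonempty. If every pair separated by $X$ is separated by some member of $\mathcal{Y}$, then*

$$g(X)\le n^2\max_{Y\in\mathcal{Y}}g(Y).$$

**Proof** For each $(u,v)\in\delta(X)$, choose $Y_{uv}\in\mathcal{Y}$ with $u\in Y_{uv}$ and $v\notin Y_{uv}$. Then

$$X=\bigcup_{u\in X}\ \bigcap_{v\in W\setminus X}Y_{uv},$$

because the intersection indexed by $u$ contains $u$ and contains no element outside $X$. By (1) and $g\ge0$, both $g(A\cup B)$ and $g(A\cap B)$ are at most $g(A)+g(B)$ for all $A,B\subseteq V$. Hence $g(X)\le\sum_{(u,v)\in\delta(X)}g(Y_{uv})$, and this sum has at most $n^2$ terms. □

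## 3 The Newton method for Problem LSSP

Recall that $f\ge0$, $f(\emptyset)=0$ and $x_0=\mathbf{0}$.

> **The Newton method**
>
> **Step 0:** Choose $u\in V$ with $a(u)>0$. Put $X_0:=\{u\}$ and $i:=1$.
>
> **Step 1:** Put $t_i:=f(X_{i-1})/a(X_{i-1})$. Use SFM to find a minimizer $X_i$ of the submodular function $f_i:=f-t_ia$. Put $h_i:=-f_i(X_i)$.
>
> **Step 2:** If $h_i=0$, return $t_i$. Otherwise increase $i$ by one and repeat from Step 1.

Write $a_i=a(X_i)$. Suppose that $a_{i-1}>0$, as is the case for $i=1$. Then $t_i\ge0$, and $h_i\ge0$ because $f_i(\emptyset)=0$. If $h_i>0$, then $t_ia_i>f(X_i)\ge0$, so $a_i>0$. By induction, every step is well defined.

If $h_i=0$, then $f_i\ge0$, that is, $t_ia\in\mathbf{P}(f)$. Every $t>t_i$ violates the constraint for $X_{i-1}$. So the returned value is $t^*$.

From now on, let $k\ge1$ be any integer such that the method does not stop in iterations $1,\dots,k$. Our task is to bound $k$. For $1\le i,j\le k$, the identity $f(X_j)=t_{j+1}a_j$ gives

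$$f_i(X_j)=(t_{j+1}-t_i)\,a_j,\qquad\text{and in particular}\qquad h_i=(t_i-t_{i+1})\,a_i. \tag{2}$$

Since $h_i$ and $a_i$ are positive, $t_1>t_2>\dots>t_{k+1}$. The next lemma is standard (see [10]).

**Lemma 3.1** *If $1\le j<l\le k$, then $h_j\ge h_l$ and $a_j\ge a_l$.*

**Proof** Since $X_j$ minimizes $f_j$ and $X_l$ minimizes $f_l$, we have

$$-h_j\le f_j(X_l)=-h_l-(t_j-t_l)a_l,\qquad -h_l\le f_l(X_j)=-h_j+(t_j-t_l)a_j.$$

Together these say that

$$(t_j-t_l)\,a_l\ \le\ h_j-h_l\ \le\ (t_j-t_l)\,a_j. \tag{3}$$

Both claims follow, as $t_j>t_l$ and $a_l>0$. □

## 4 A strongly polynomial bound

### Earlier and later sets

For $1\le i\le k$, define $g_i(X)=f_i(X)+h_i$. This function is submodular, and it is nonnegative because the minimum of $f_i$ is $-h_i$.

**Lemma 4.1** *Let $1\le j\le i\le l\le k$. Then*

(a) $g_i(X_l)<h_i$,

(b) $g_i(X_j)\ge(i-j)\,h_i$.

**Proof** By (2), $f_i(X_l)=(t_{l+1}-t_i)a_l<0$, which is (a). Part (b) is trivial for $j=i$. For $j<i$, apply (2) and write $t_{j+1}-t_i$ as a sum of Newton steps:

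$$g_i(X_j)=h_i+\sum_{r=j+1}^{i-1}(t_r-t_{r+1})\,a_j=h_i+\sum_{r=j+1}^{i-1}h_r\,\frac{a_j}{a_r}. \tag{4}$$

By Lemma 3.1, each of the $i-j-1$ terms in the last sum is at least $h_i$. □

### Complexity

**Theorem 4.2** *The Newton method solves Problem* LSSP *with at most $n^4+1$ calls to* SFM. *In particular, Problem* LSSP *is solvable in strongly polynomial time.*

**Proof** For $1\le i\le k$, let

$$E_i=\delta(X_i)\cup\delta(X_{i+1})\cup\dots\cup\delta(X_k).$$

Each $X_i$ is nonempty, since $a_i>0$. Thus $E_1\supseteq E_2\supseteq\dots\supseteq E_k$, and all these sets have size between $1$ and $n^2$.

Suppose that $j\le i$ and $|E_j|=|E_i|$. Then $\delta(X_j)\subseteq E_j=E_i$, so Lemma 2.1 applies to $g_i$, $X_j$ and $\mathcal{Y}=\{X_i,\dots,X_k\}$. With Lemma 4.1 it yields

$$(i-j)\,h_i\ \le\ g_i(X_j)\ \le\ n^2\max_{i\le l\le k}g_i(X_l)\ <\ n^2h_i. \tag{5}$$

Hence $i-j<n^2$. Each of the $n^2$ possible sizes therefore occurs for at most $n^2$ indices, and $k\le n^4$. So the method stops in iteration $n^4+1$ at the latest, and by Section 3 it returns $t^*$.

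An iteration consists of one call to SFM and $\mathrm{O}(1)$ further evaluations and operations. Each evaluation of $f$, $a$ or $f_i$ takes at most one call to the original oracle and $\mathrm{O}(n)$ arithmetic operations. The total is polynomial in $n$. □

For rational data, the sizes of the numbers do not accumulate from one iteration to the next, because each $t_i$ is computed afresh from the input as $f(X_{i-1})/a(X_{i-1})$.

### A sharper count

The proof of the theorem is complete. We close by noting that Radzik's inequality [10] brings the same argument within a logarithmic factor of the bounds in [1, 4].

**Proposition 4.3** *The Newton method makes at most $n^2(\lceil 2\log_2 n\rceil+2)+1$ calls to* SFM.

**Proof** For $1\le r<k$, the left inequality of (3), together with (2), gives Radzik's inequality

$$\frac{h_{r+1}}{h_r}+\frac{a_{r+1}}{a_r}\le1.$$

Two positive numbers with sum at most $1$ have product at most $1/4$, so $h_{r+1}a_{r+1}\le h_ra_r/4$.

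Let $j\ge1$ and $j+2\le i\le k$. In the last sum of (4), the first term is at least $h_{j+1}$ and the last term is at least $h_{i-1}a_{j+1}/a_{i-1}$. Each of these is a lower bound on $g_i(X_j)$, so

$$g_i(X_j)^2\ \ge\ \frac{h_{j+1}a_{j+1}}{h_{i-1}a_{i-1}}\,h_{i-1}^2\ \ge\ 4^{\,i-j-2}\,h_i^2.$$

If $|E_j|=|E_i|$, then $g_i(X_j)<n^2h_i$ by (5), and therefore $i-j<2\log_2n+2$. This last inequality also holds when $i-j\le1$. So each of the $n^2$ possible sizes occurs for at most $\lceil2\log_2n\rceil+2$ indices, and $k\le n^2(\lceil2\log_2n\rceil+2)$. □
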